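# SNOWFLAKES AND THE STABILITY OF EKELAND'S PRINCIPLE FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equilibrium version of Ekeland's variational principle, with closed level sets and a lower bound, for bifunctions that vanish on the diagonal and violate the triangle inequality by at most $\delta$ times the diameter of the three points involved. We prove that the principle survives on all closed subsets of a complete metric space, with the perturbation constant increased by a fixed multiple of $\delta$, if and only if the space is bi-Lipschitz equivalent to a snowflake. The best multiple equals the Hyers–Ulam constant of the triangle inequality, and for spaces with at least two points we determine it up to absolute factors. We also prove that every continuous bifunction of this kind on a nonempty compact subset has an $\varepsilon$-equilibrium point for some $\varepsilon$ if and only if every compact subset is a countable union of snowflakes.

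2020 *Mathematics Subject Classification*: 49J40, 58E30, 30L05, 39B82.

*Key words and phrases*: Equilibrium problem, Ekeland's variational principle, Approximate triangle inequality, Snowflake metric spaces, Hyers–Ulam stability.

## 1. INTRODUCTION

Given a nonempty set $D$ and a bifunction $f:D\times D\to\mathbb R$, the equilibrium problem asks for $\bar x\in D$ with

$$\text{(EP)}\qquad f(\bar x,y)\ge 0,\quad\forall y\in D.$$

When $D$ lies in a metric space $(M,d)$, we call $\bar x$ an *$\varepsilon$-equilibrium point* if $f(\bar x,y)\ge-\varepsilon d(\bar x,y)$ for all $y\in D$. Ekeland's principle [8] produces such points without convexity. Its versions for bifunctions, due to Oettli and Théra [11] and Bianchi et al. [3], assume lower semicontinuity in the second variable and the triangle inequality

$$f(x,z)\le f(x,y)+f(y,z).\tag{1.1}$$

Amini-Harandi et al. [1, Theorem 2.1] showed that semicontinuity can be replaced by closedness of the sets

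$$F_\varepsilon(x)=\{y\in D: f(x,y)+\varepsilon d(x,y)\le0\}.$$

Later papers replace (1.1) by other hypotheses [9], notably cyclic antimonotonicity [2, 6], which is a condition on cycles of every length.

Example 2.2 of [1] uses $f(x,y)=-\frac13\sqrt{|x-y|}$ to show that (1.1) cannot simply be dropped. That bifunction violates (1.1) by $\frac23\sqrt{|x-y|}$, which at short distances is far larger than the term $\varepsilon|x-y|$ of the principle. This suggests a question. *If the violation is only a small multiple of the distances involved, can Ekeland's perturbation absorb it?* Precisely, suppose that $f(x,x)=0$ and

$$f(x,z)\le f(x,y)+f(y,z)+\delta\operatorname{diam}\{x,y,z\},\quad\forall x,y,z\in D.\tag{1.2}$$

Does the theorem of [1] hold with $\varepsilon+K\delta$ in place of $\varepsilon$ in the equilibrium inequality, where $K$ depends only on the complete space $M$?

The answer depends on the geometry of $M$. Call $M$ a *snowflake* if $d$ is bi-Lipschitz equivalent to $\rho^\gamma$ for some metric $\rho$ and some $0<\gamma<1$. We show that the answer is yes exactly for snowflakes. For example, it is yes for the von Koch curve and no for a segment.

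The closest earlier result known to us comes from rough path theory. The sewing lemma of Broux and Zambotti [4] approximates a continuous, almost additive function of two points of an interval by the increments of a function of one point. It loses a constant factor for errors of order $|x-y|^\gamma$ with $\gamma<1$, and a logarithm for $\gamma=1$. We need a one-sided estimate of this type on arbitrary metric spaces, and we also prove its converse. Snowflakes have been characterized geometrically by Laakso and by Tyson and Wu [13], and by Caputo and Cavallucci [5]. Our proofs do not use those characterizations.

In section 2, we identify the best constant $K$ with the Hyers–Ulam constant of (1.1). In section 3, we prove that it is finite exactly for snowflakes, estimate it from both sides, and derive an existence result for (EP). In section 4, we let $\varepsilon$ depend on the bifunction. Countable unions of snowflakes then take the place of snowflakes.

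## 2. EKELAND'S PRINCIPLE WITH AN ERROR IN THE TRIANGLE INEQUALITY

Let $D\subseteq M$ and $\delta\ge0$. A bifunction $f$ on $D$ is *$\delta$-triangular* if it vanishes on the diagonal and satisfies (1.2). It is *triangular* if this holds with $\delta=0$. Adding a term $\phi(y)-\phi(x)$ to $f(x,y)$ preserves these properties. If $f$ is *antisymmetric*, that is, $f(y,x)=-f(x,y)$, then (1.2) is equivalent to

$$|f(x,y)+f(y,z)+f(z,x)|\le\delta\operatorname{diam}\{x,y,z\}.\tag{2.1}$$

The left side of (2.1) is symmetric in $x,y,z$ and vanishes when two of them coincide.

A *chain* is a finite sequence $x_0,\dots,x_n$ with $n\ge1$.

**Definition 2.1.** Let $\kappa(M)$ be the least $K\ge0$ such that

$$f(x_0,x_n)\le\sum_{i=1}^n\big[f(x_{i-1},x_i)+Kd(x_{i-1},x_i)\big]\tag{2.2}$$

for every $1$-triangular $f$ on a subset $D$ of $M$ and every chain in $D$. If there is no such $K$, put $\kappa(M)=\infty$.

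This constant depends only on the finite subsets of $M$. The next theorem shows that it is the exact loss in Ekeland's principle.

**Theorem 2.1.** *Let $(M,d)$ be a complete metric space and $0\le K<\infty$. The following are equivalent.*

(a) *$\kappa(M)\le K$.*

(b) *For every $\delta\ge0$ and every $\delta$-triangular $f$ on a subset $D$ of $M$, there is a triangular $h$ on $D$ with $f\le h\le f+K\delta d$.*

(c) *Let $D\subseteq M$ be nonempty and closed, $\varepsilon>0$, $\delta\ge0$, and let $f$ be $\delta$-triangular on $D$. If $F_\varepsilon(x)$ is closed for all $x\in D$, and $x_0\in D$ satisfies $\inf_{y\in D}f(x_0,y)>-\infty$, then there exists $\bar x\in D$ such that*

$$\begin{cases}f(x_0,\bar x)+\varepsilon d(x_0,\bar x)\le0,\\ f(\bar x,x)+(\varepsilon+K\delta)d(\bar x,x)>0,\quad\forall x\in D,\ x\ne\bar x.\end{cases}\tag{2.3}$$

*Proof.* (a)⇒(b). If $\delta=0$, take $h=f$. Otherwise, following the chain construction of Rockafellar [12], put

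$$h(x,y)=\inf\sum_{i=1}^n\big[f(x_{i-1},x_i)+K\delta d(x_{i-1},x_i)\big],$$

the infimum being over all chains in $D$ from $x$ to $y$. Applying (2.2) to $f/\delta$ gives $h\ge f$. Chains with one step give $h\le f+K\delta d$, so $h(x,x)=0$. Concatenating chains gives (1.1) for $h$.

(b)⇒(c). We use the nested set argument of [1, 7], with an extra step because the level sets of $h$ are not known to be closed. Put $g=h+\varepsilon d$ and $G(x)=\{y\in D:g(x,y)\le0\}$. Since $g$ is triangular and $h\ge f$, we have $x\in G(x)\subseteq F_\varepsilon(x)$, and $G(y)\subseteq G(x)$ whenever $y\in G(x)$. The function $\psi=h(x_0,\cdot)$ is bounded below, and

$$\varepsilon d(x,y)\le-h(x,y)\le\psi(x)-\psi(y),\quad\forall y\in G(x).$$

Starting from $x_0$, choose $x_{n+1}\in G(x_n)$ with $\psi(x_{n+1})\le\inf_{G(x_n)}\psi+2^{-n}$. Then $\varepsilon d(x_{n+1},y)\le2^{-n}$ for all $y\in G(x_{n+1})$. Hence the sets $G(x_n)$ decrease, their diameters tend to zero, and $x_n$ converges to some $\bar x\in D$.

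The closed set $F_\varepsilon(x_n)$ contains $x_j$ for all $j\ge n$, so it contains $\bar x$. For $n=0$ this is the first inequality in (2.3). For general $n$ it gives $g(x_n,\bar x)\le K\delta d(x_n,\bar x)$. Thus, for $m\le n$,

$$g(x_m,\bar x)\le g(x_m,x_n)+g(x_n,\bar x)\le K\delta d(x_n,\bar x).$$

Letting $n\to\infty$, we get $\bar x\in G(x_m)$ for every $m$. Therefore $G(\bar x)\subseteq\bigcap_mG(x_m)=\{\bar x\}$. Since $g\le f+(\varepsilon+K\delta)d$, the second inequality in (2.3) follows.

(c)⇒(a). Suppose that (2.2) fails for some $1$-triangular $f$, and take a failing chain with $n$ minimal. Clearly $n\ge2$. The points of the chain are distinct, except that possibly $x_n=x_0$. Indeed, suppose that $x_i=x_j$ with $0<j-i<n$. By minimality, the steps from $x_i$ to $x_j$ contribute a nonnegative amount to the sum, and deleting them gives a shorter failing chain.

Choose $\varepsilon>0$ so small that

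$$f(x_0,x_n)>\sum_{i=1}^n\big[f(x_{i-1},x_i)+(K+\varepsilon)d(x_{i-1},x_i)\big].\tag{2.4}$$

Let $p=n$ if $x_n\ne x_0$, and $p=n-1$ otherwise. On $D=\{x_0,\dots,x_p\}$, define $\phi$ recursively so that $\tilde f(x,y)=f(x,y)+\phi(y)-\phi(x)$ satisfies

$$\tilde f(x_{i-1},x_i)+(K+\varepsilon)d(x_{i-1},x_i)=0,\quad1\le i\le p.$$

Then $\tilde f$ is $1$-triangular and also satisfies (2.4). We test (2.3) for $\tilde f$ with $\delta=1$. The points $x_0,\dots,x_{p-1}$ violate its second inequality. If $p=n$, then (2.4) reads $\tilde f(x_0,x_n)>0$, so $x_p$ violates the first inequality. If $p=n-1$, then (2.4) reads $0>\tilde f(x_p,x_0)+(K+\varepsilon)d(x_p,x_0)$, so $x_p$ violates the second. As $D$ is finite, this contradicts (c). ∎

**Remark 2.1.** For $\delta=0$, the proof of (b)⇒(c) works with $h=f$ on every complete space and gives [1, Theorem 2.1]. For $\delta>0$, statement (a) implies that $f+K\delta d$ is cyclically antimonotone, that is, its sum along every closed chain is nonnegative. So when $\kappa(M)<\infty$, a condition on triples controls cycles of all lengths.

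The following example shows that arbitrarily small errors can destroy the principle on a compact interval. Its logarithmic term is the one used in [4, Section 3.2].

**Example 2.1.** On $D=[0,1]$, let

$$f(x,y)=(y-x)\log_2|y-x|+\sqrt{1-x}-\sqrt{1-y},\qquad f(x,x)=0.$$

This bifunction is continuous and antisymmetric. It is $1$-triangular by (2.1), since

$$0\le(a+b)\log_2(a+b)-a\log_2a-b\log_2b\le a+b,\quad\forall a,b>0.$$

As $t\downarrow0$, we have $f(x,x+t)/t\to-\infty$ for each $x<1$, and $f(1,1-t)/t=\log_2(1/t)-t^{-1/2}\to-\infty$. Hence, for every $\delta>0$, the $\delta$-triangular bifunction $\delta f$ has no $\varepsilon$-equilibrium point for any $\varepsilon$.

**Example 2.2.** Let $m\ge1$. Applying (2.2) to $(y-x)\log_2|y-x|$ and the chain $0,1,\dots,2^m$ gives $\kappa(\{0,1,\dots,2^m\})\ge m$. In particular, $\kappa(\mathbb Z)=\infty$.

Conversely, $\kappa(M)\le m$ whenever $M$ has at most $2^m+1$ points. As in the proof above, it suffices to consider chains of distinct points, possibly closed by one last step. A round of merging consecutive steps in pairs costs at most the length of the chain and does not increase that length, and $m$ rounds suffice. A closing step costs at most its own length, by (1.2) with $z=x$.

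## 3. EXISTENCE RESULTS FOR EQUILIBRIA ON SNOWFLAKES

Let $0<\gamma<1$ and $\lambda\ge1$. We call $(M,d)$ a *$(\gamma,\lambda)$-snowflake* if there is a metric $\rho$ on $M$ with

$$\rho^\gamma\le d\le\lambda\rho^\gamma.$$

The snowflakes are the spaces with this property for some $\gamma$ and $\lambda$. Subsets of snowflakes are snowflakes. So are their closures in a larger space, since $\rho$ extends by uniform continuity. Put

$$A_\gamma=\frac1{2^{1-\gamma}-1}.$$

As $\gamma$ runs through $(0,1)$, this number increases from $1$ to $\infty$. The function $t\mapsto A_\gamma(t^\gamma+(1-t)^\gamma-1)$ is concave on $[0,1]$, vanishes at the endpoints, and has maximum $1$ at $t=\frac12$. Hence it lies between $1-|1-2t|$ and $1$. For $a,b>0$ and $L=a+b$, this gives

$$L^\gamma-|a-b|^\gamma\le L^\gamma-L^{\gamma-1}|a-b|\le A_\gamma(a^\gamma+b^\gamma-L^\gamma)\le L^\gamma.\tag{3.1}$$

We need two lemmas. The first splits a chain by the bisection rule familiar from binary search trees [10].

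**Lemma 3.1.** *If $\rho$ is a metric on $M$ and $0<\gamma<1$, then $\kappa(M,\rho^\gamma)\le A_\gamma+2$.*

*Proof.* Write $A=A_\gamma$, and let $f$ be $1$-triangular with respect to $\rho^\gamma$. For a chain $x_0,\dots,x_n$, put $\ell_i=\rho(x_{i-1},x_i)$ and $L=\sum\ell_i$. We may assume that all $\ell_i>0$. We prove by induction on $n$ that

$$f(x_0,x_n)-\sum_{i=1}^nf(x_{i-1},x_i)\le(A+2)\sum_{i=1}^n\ell_i^\gamma-AL^\gamma-\ell_1^\gamma-\ell_n^\gamma,\tag{3.2}$$

which implies the lemma. For $n=1$, both sides vanish.

For $n\ge2$, choose $k\in\{1,\dots,n-1\}$ minimizing $|a-b|$, where $a=\ell_1+\dots+\ell_k$ and $b=L-a$. If $a-b>\ell_k$, then $k>1$, and replacing $k$ by $k-1$ decreases $|a-b|$. Similarly, $b-a>\ell_{k+1}$ is impossible. Thus $|a-b|\le\max\{\ell_k,\ell_{k+1}\}$, and (3.1) yields

$$L^\gamma-A(a^\gamma+b^\gamma)-\ell_k^\gamma-\ell_{k+1}^\gamma\le-AL^\gamma.\tag{3.3}$$

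The $\rho$-diameter of $\{x_0,x_k,x_n\}$ is at most $L$, so $f(x_0,x_n)\le f(x_0,x_k)+f(x_k,x_n)+L^\gamma$. Applying (3.2) to the two subchains, we bound the left side of (3.2) by

$$(A+2)\sum_{i=1}^n\ell_i^\gamma-\ell_1^\gamma-\ell_n^\gamma+\big[L^\gamma-A(a^\gamma+b^\gamma)-\ell_k^\gamma-\ell_{k+1}^\gamma\big].$$

Now (3.3) completes the induction. ∎

The second lemma turns a failure of the snowflake condition into a bifunction.

**Lemma 3.2.** *Suppose that $(X,d)$ is not a $(\gamma,\lambda)$-snowflake. Then there are a chain of distinct points $x_0,\dots,x_n\in X$ and an antisymmetric $1$-triangular bifunction $g$ on these points such that*

$$g(x_{i-1},x_i)=-A_\gamma d(x_{i-1},x_i)\quad(1\le i\le n),\qquad\max|g|<\frac{A_\gamma}{\lambda}\,d(x_0,x_n).$$

*Proof.* Call $\sum d(x_{i-1},x_i)^{1/\gamma}$ the weight of a chain, and let $\rho(x,y)$ be the infimum of the weights of chains from $x$ to $y$. Then $\rho$ is a pseudometric with $\rho^\gamma\le d$. If $d\le\lambda\rho^\gamma$ everywhere, then $\rho$ is a metric and $X$ is a $(\gamma,\lambda)$-snowflake. So there are $x\ne y$ and a chain from $x$ to $y$ whose weight $w$ satisfies $\lambda w^\gamma<d(x,y)$.

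Among the chains from $x$ to $y$ that use only the finitely many points of this chain, choose one of least weight, $x_0,\dots,x_n$. Its points are distinct after trivial steps are deleted. Put $t_0=0$ and $t_j=\sum_{i\le j}d(x_{i-1},x_i)^{1/\gamma}$. Then $\lambda t_n^\gamma<d(x_0,x_n)$, and minimality gives

$$|t_j-t_i|^\gamma\le d(x_i,x_j),\quad\forall i,j.$$

Define $g(x_i,x_j)=-A_\gamma\operatorname{sgn}(j-i)\,|t_j-t_i|^\gamma$. The two displayed properties in the statement are immediate. For $i<j<k$, put $a=t_j-t_i$ and $b=t_k-t_j$. By (3.1),

$$|g(x_i,x_j)+g(x_j,x_k)+g(x_k,x_i)|=A_\gamma\big(a^\gamma+b^\gamma-(a+b)^\gamma\big)\le(a+b)^\gamma\le d(x_i,x_k).$$

Hence $g$ is $1$-triangular by (2.1). ∎

Let $\sigma(M)$ be the infimum of $\lambda A_\gamma$ over all pairs for which $M$ is a $(\gamma,\lambda)$-snowflake, with $\inf\emptyset=\infty$. Together with Theorem 2.1, the following result answers the question of section 1.

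**Theorem 3.1.** *Let $(M,d)$ be a metric space.*

(a) *If $M$ is a $(\gamma,\lambda)$-snowflake, then $\kappa(M)\le\lambda(A_\gamma+2)$.*

(b) *If $\kappa(M)<A_\gamma$, then $M$ is a $(\gamma,\lambda)$-snowflake with $\lambda=A_\gamma/(A_\gamma-\kappa(M))$.*

*Consequently, $\kappa(M)<\infty$ if and only if $M$ is a snowflake. If $M$ has at least two points, then*

$$\tfrac14\,\sigma(M)\le\kappa(M)\le3\,\sigma(M).$$

*Proof.* (a) If $f$ is $1$-triangular for $d$, then $f/\lambda$ is $1$-triangular for $\rho^\gamma$. Apply Lemma 3.1 and use $\rho^\gamma\le d$.

(b) Write $\kappa=\kappa(M)$. If the conclusion fails, apply (2.2) to the bifunction of Lemma 3.2. Since $A_\gamma/\lambda=A_\gamma-\kappa$, we get

$$-(A_\gamma-\kappa)d(x_0,x_n)<g(x_0,x_n)\le-(A_\gamma-\kappa)\sum_{i=1}^nd(x_{i-1},x_i)\le-(A_\gamma-\kappa)d(x_0,x_n),$$

a contradiction.

The finiteness criterion follows from (a) and (b), because $A_\gamma\to\infty$ as $\gamma\to1$. Since $A_\gamma>1$, (a) gives $\kappa\le3\sigma(M)$. If $x\ne y$, then $-d/2$ is $1$-triangular on $\{x,y\}$, and the chain $x,y,x$ gives $\kappa\ge\frac12$. So, when $\kappa<\infty$, we may let $A_\gamma$ decrease to $2\kappa$. In (b) we then have $\lambda\le2$, whence $\sigma(M)\le4\kappa$. ∎

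The next example shows that (a) with $\lambda=1$, and the threshold in (b), are sharp up to the additive constant $2$.

**Example 3.1.** Let $M_\gamma=[0,1]$ with $d(x,y)=|x-y|^\gamma$. By (3.1), the bifunction $-A_\gamma\operatorname{sgn}(y-x)|y-x|^\gamma$ is $1$-triangular. Along the chain $x_i=i/n$, inequality (2.2) reads $-A_\gamma\le(K-A_\gamma)n^{1-\gamma}$. Letting $n\to\infty$ and using Lemma 3.1, we obtain

$$A_\gamma\le\kappa(M_\gamma)\le A_\gamma+2.$$

In particular, $\kappa(M_\gamma)\sim1/((1-\gamma)\ln2)$ as $\gamma\to1$. Moreover, $M_\gamma$ is not a $(\beta,\lambda)$-snowflake for any $\beta<\gamma$, since the same chains would force $\rho(0,1)\le n^{1-\gamma/\beta}\to0$.

**Remark 3.1.** By [5, Theorem 1.1], a metric space is a snowflake if and only if no ultralimit of its rescalings contains a nonconstant rectifiable curve. This condition therefore also characterizes $\kappa(M)<\infty$. Planar examples include the von Koch curve and the polygaskets $PG(N)$ with $N=5$ or $N\ge7$ [13].

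**Remark 3.2.** Let $(M,\rho)$ be any metric space, and let $f$ be antisymmetric and $1$-triangular for $\rho^\gamma$. The implication (a)⇒(b) of Theorem 2.1 does not use completeness. With $h$ as there and $\phi=h(x_0,\cdot)$, we have $\phi(y)-\phi(x)\le h(x,y)$. Exchanging $x$ and $y$, we get

$$|f(x,y)-\phi(y)+\phi(x)|\le(A_\gamma+2)\rho(x,y)^\gamma.$$

This extends the existence assertion of the sewing lemma [4] for $\gamma<1$ from intervals to all metric spaces. Unlike [4], we do not obtain $\phi$ linearly in $f$.

Outside snowflakes, even the bare existence of approximate equilibria fails on finite sets. The size bound in the next lemma will be used in section 4.

**Lemma 3.3.** *Suppose that $(X,d)$ is not a snowflake, and let $k\ge1$. Then there are a nonempty finite set $Q\subseteq X$ and an antisymmetric $1$-triangular $q$ on $Q$ such that $|q|\le5k\operatorname{diam}Q$ and every $x\in Q$ has some $y\in Q\setminus\{x\}$ with $q(x,y)\le-kd(x,y)$.*

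*Proof.* Apply Lemma 3.2 with $A_\gamma=4k$ and $\lambda=2$. Put $Q=\{x_0,\dots,x_n\}$, $\Delta=d(x_0,x_n)$ and $S_j=\sum_{i\le j}d(x_{i-1},x_i)$, with $S_0=0$. Then $|g|<2k\Delta$ and $\Delta\le S_n$. Define

$$q(x_i,x_j)=g(x_i,x_j)+3k\Delta\,\frac{S_j-S_i}{S_n}.$$

This bifunction is antisymmetric and $1$-triangular, and $|q|\le5k\Delta$. Finally, $q(x_{i-1},x_i)\le(-4k+3k)d(x_{i-1},x_i)$ for $1\le i\le n$, and $q(x_n,x_0)<2k\Delta-3k\Delta=-k\Delta$. ∎

We can now say on which spaces the existence theorem [1, Corollary 2.1] is stable.

**Corollary 3.1.** *For a complete metric space $M$, the following are equivalent.*

(a) *$M$ is a snowflake.*

(b) *There is $K\ge0$ such that* (EP) *has a solution whenever the hypotheses of Theorem 2.1*(c) *hold and every $x\in D$ that does not solve* (EP) *has some $z\in D\setminus\{x\}$ with $f(x,z)+(\varepsilon+K\delta)d(x,z)\le0$.*

(c) *There is $K\ge0$ such that every antisymmetric $1$-triangular bifunction on a nonempty finite subset of $M$ has a $K$-equilibrium point.*

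*Proof.* If $M$ is a snowflake, then $\kappa(M)<\infty$, and (2.3) gives (b) with $K=\kappa(M)$ and (c) with $K=\kappa(M)+1$. If it is not, then for each $K$, Lemma 3.3 with $k=K+1$ contradicts both (c) and, with $\varepsilon=\delta=1$, (b). ∎

## 4. APPROXIMATE EQUILIBRIA ON COMPACT SETS

We now drop all uniformity and ask only for an $\varepsilon$-equilibrium point for some $\varepsilon$, which may depend on the bifunction. By Example 2.1, even this can fail.

**Theorem 4.1.** *For a complete metric space $(M,d)$, the following are equivalent.*

(a) *Every compact subset of $M$ is a countable union of snowflakes.*

(b) *Every nonempty closed subset of $M$ has a nonempty relatively open subset that is a snowflake.*

(c) *Let $D\subseteq M$ be nonempty and closed, and let $f$ be $\delta$-triangular on $D$ for some $\delta\ge0$. Assume that $\inf_{y\in D}f(x_0,y)>-\infty$ for some $x_0\in D$, and that for some sequence $t_n\to\infty$ all the sets $F_{t_n}(x)$ are closed. Then the points that are $\varepsilon$-equilibrium points for some $\varepsilon>0$ are dense in $D$.*

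(d) *Every continuous antisymmetric $1$-triangular bifunction on a nonempty compact subset of $M$ has an $\varepsilon$-equilibrium point for some $\varepsilon>0$.*

*If $M$ is separable, these conditions hold if and only if $M$ is a countable union of snowflakes.*

*Proof.* (b)⇒(c). Let $V$ be a nonempty relatively open subset of $D$. Apply (b) to the closure of $V$ and intersect the resulting set with $V$. We find $a\in D$ and $r>0$ such that $B=\{y\in D:d(a,y)\le r\}$ is a snowflake contained in $V$. By (1.2) for the triple $x_0,a,y$, there is $m\ge0$ with

$$f(a,y)\ge-m-\delta d(a,y),\quad\forall y\in D.$$

Choose $t=t_n>2(m+\delta r)/r$. By Theorems 2.1 and 3.1, applied on $B$ with initial point $a$, there is $\bar x\in B$ such that $f(a,\bar x)+td(a,\bar x)\le0$ and

$$f(\bar x,y)\ge-(t+\kappa(B)\delta)\,d(\bar x,y),\quad\forall y\in B.$$

In particular, $f(a,\bar x)\le0$ and $d(a,\bar x)\le r/2$. For $y\in D\setminus B$, we have $d(\bar x,y)\ge r/2$, so $\operatorname{diam}\{a,\bar x,y\}\le2d(\bar x,y)$. Hence

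$$f(\bar x,y)\ge f(a,y)-f(a,\bar x)-2\delta d(\bar x,y)\ge-m-4\delta d(\bar x,y)\ge-(t+4\delta)d(\bar x,y).$$

Thus $\bar x\in V$ is an $\varepsilon$-equilibrium point on $D$ for $\varepsilon=t+(\kappa(B)+4)\delta$.

(c)⇒(d) is immediate.

(d)⇒(b). Suppose that $E$ is nonempty and closed and that no nonempty relatively open subset of $E$ is a snowflake. We construct a counterexample to (d) on a Cantor set in $E$.

Let $P_0$ consist of one point of $E$, and put $s_0=1$. Given a finite set $P_k\subseteq E$ and $s_k>0$, put $r_k=s_k/(20(k+1))$. For each $a\in P_k$, apply Lemma 3.3 with constant $k+1$ to $\{y\in E:d(a,y)<r_k\}$. We obtain a set $Q_a$, with at least two points, and a bifunction $q_a$ with

$$|q_a|\le10(k+1)r_k=s_k/2.$$

Let $P_{k+1}=\bigcup_{a\in P_k}Q_a$, and let $s_{k+1}$ be the least distance between distinct points of $P_{k+1}$. The union is disjoint, and $s_{k+1}\le2r_k\le s_k/10$. Therefore $\sum_{j\ge k}r_j\le2r_k\le s_k/10$.

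A *branch* is a sequence $(x_k)_{k\ge0}$ with $x_0\in P_0$ and $x_{k+1}\in Q_{x_k}$. It converges to a point $x\in E$ with $d(x,x_k)\le s_k/10$. For two branches with limits $x$ and $y$, it follows that

$$\tfrac12d(x_k,y_k)\le d(x,y)\le2d(x_k,y_k)\quad\text{whenever }x_k\ne y_k.\tag{4.1}$$

So the limit map is continuous and injective on the compact space of branches. Its image $C$ is a Cantor set, and we identify each $x\in C$ with its branch.

Put $f(x,x)=0$. For distinct $x,y\in C$, let $k$ be the first index with $x_k\ne y_k$, and put

$$f(x,y)=\tfrac12\,q_{x_{k-1}}(x_k,y_k).$$

Then $f$ is antisymmetric and locally constant off the diagonal. Also,

$$|f(x,y)|\le s_j/4\quad\text{whenever }x_j=y_j,\tag{4.2}$$

so $f$ is continuous.

To check (2.1) with $\delta=1$, take distinct $x,y,z\in C$, and let $k$ be the first index at which $x_k,y_k,z_k$ are not all equal. We distinguish two cases.

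*Case 1. The points $x_k,y_k,z_k$ are distinct.* Since $q_{x_{k-1}}$ is $1$-triangular, the left side of (2.1) is at most $\frac12\operatorname{diam}\{x_k,y_k,z_k\}$. By (4.1), this is at most $\operatorname{diam}\{x,y,z\}$.

*Case 2. Two of them coincide.* By symmetry, assume that $x_k=y_k\ne z_k$. Then $f(y,z)+f(z,x)=0$, while $|f(x,y)|\le s_k/4\le d(x,z)$ by (4.2) and (4.1).

Thus $f$ is $1$-triangular. Now let $x\in C$ and $k\ge1$. There is $b\in Q_{x_{k-1}}\setminus\{x_k\}$ with $q_{x_{k-1}}(x_k,b)\le-kd(x_k,b)$. For any $y\in C$ with $y_k=b$, we have $y\ne x$ and, by (4.1),

$$f(x,y)\le-\tfrac k2\,d(x_k,y_k)\le-\tfrac k4\,d(x,y).$$

Since $k$ is arbitrary, $x$ is not an $\varepsilon$-equilibrium point for any $\varepsilon$. Hence (d) fails.

(b)⇒(a). We show that every separable closed set $X\subseteq M$ is a countable union of snowflakes. Let $U$ be the union of all relatively open subsets of $X$ that are countable unions of snowflakes. By the Lindelöf property, $U$ is itself such a countable union. If $X\setminus U\ne\emptyset$, then (b) gives a relatively open $W\subseteq X$ such that $W\setminus U$ is a nonempty snowflake. But then $W$ is a countable union of snowflakes, so $W\subseteq U$, a contradiction.

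(a)⇒(d). Let $D$ be nonempty and compact. Each nonempty closed subset of $D$ is a countable union of snowflakes, which we may take to be closed. By Baire's theorem, one of them has nonempty relative interior. So the space $D$ satisfies (b), and hence (d).

Finally, if $M$ is separable, the proof of (b)⇒(a) applies to $X=M$. Conversely, a countable union of snowflakes clearly satisfies (a). ∎

**Remark 4.1.** The conditions of Theorem 4.1 are strictly weaker than those of Corollary 3.1: the space $\mathbb Z$ satisfies them, although $\kappa(\mathbb Z)=\infty$. They fail in every complete space that contains a nonconstant rectifiable curve. Indeed, each nonempty relatively open subset of the image of such a curve contains another such curve. A snowflake contains none, because cutting an arc of length $\ell$ into $n$ equal parts bounds the $\rho$-distance of its endpoints by $n(\ell/n)^{1/\gamma}\to0$.
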